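# Optimal sample complexity of compressive radio-interferometric sensing with modulated rank-one projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio interferometer with $Q$ antennas produces about $Q^2B$ visibilities over $B$ integration intervals. The modulated rank-one projection (MROP) scheme of Leblanc, Wiaux and Jacques replaces them by $PM$ numbers, obtained from $P$ pairs of random beams per interval and $M$ random sign modulations across intervals. For $K$-sparse images with $N$ pixels, these authors proved an $\ell_2/\ell_1$ restricted isometry property in the unmodulated case $M=1$ when $P\gtrsim K\ln(eN/K)$, and they left the modulated case open. We prove the same property for MROP when $PM\gtrsim K\ln(eN/K)$ and $PB\gtrsim K\ln^9(eN)$, with no additional assumption on the array. The stored data thus keep their optimal size while the number of beams is divided by $M$, for any $M$ up to $B/\ln^9(eN)$. For long observations, one pair of beams per interval suffices. We also show that, in general, $PB$ must exceed the optimal data size by an unbounded factor.

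## I. Introduction

Radio interferometry samples the Fourier transform of the sky by correlating antenna signals. Each short integration interval, or *batch*, yields a $Q\times Q$ covariance matrix, and storing all these matrices is a major cost for large arrays.

Leblanc, Wiaux and Jacques [1] proposed to compress during the acquisition, in two layers. Random beamforming first gives $P$ rank-one projections (ROPs) of each covariance matrix. These are then summed over the batches with $M$ random sign patterns. The storage is $PM$, and the beamforming costs $\mathcal O(PQ)$ operations per time sample. It is therefore desirable to make $P$ small and $M$ large.

The experiments of [1] suggest that recovery depends only on the product $PM$. The guarantee of [1], however, covers only *integrated* ROPs (IROP), for which $M=1$. The obstacle is that the $PM$ modulated measurements reuse the same beams and are dependent. This paper proves the guarantee for the modulated scheme.

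### A. Related Work

The $\ell_2/\ell_1$ restricted isometry property (RIP) of independent ROPs goes back to [5], [6], and was applied to interferometric imaging in [4]. The result we improve is [1, Prop. 2]: if the visibilities satisfy the usual RIP on $K$-sparse images, then IROP satisfies the $\ell_2/\ell_1$ RIP once $P\gtrsim K\ln(eN/K)$. Its extension to MROP is posed as a question in [1, App. C]. The later papers [2], [3] study the noise, the cost and the practical performance of MROP, and [3] still reports the IROP result as the available guarantee.

Once the beams are fixed, the modulation layer is a block diagonal matrix with a repeated random block. Such matrices were studied in [7], and signed sums of rows of an RIP matrix were studied in [8]. Both works use the chaos bound of [9] and obtain an $\ell_2/\ell_2$ RIP with additional logarithmic factors in the number of rows. Here the measurements are taken in the $\ell_1$-norm, and their number carries no additional factor.

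Our proof borrows Maurey's empirical method, as used in [10], the idea of splitting measurements by magnitude from [11], [12], and the covering argument of [13]. It also uses a potential function in the spirit of Burkholder's method [17].

### B. Contributions

*a) Recovery guarantees for MROP:* Theorem 2 establishes the $\ell_2/\ell_1$ RIP of MROP with $PM$ of order $K\ln(eN/K)$. It applies to every symmetric sub-Gaussian sketching distribution, including the random phases and the Gaussians considered in [1]. It gives stable and robust recovery of all sparse images.

*b) Sharpness:* The condition on $PM$ is optimal up to a constant. The condition on $PB$ is optimal up to logarithmic factors, and Proposition 3 shows that these factors cannot all be removed.

*c) Method:* A sparse image can place all its visibility energy in a few batches. Its measurements then do not concentrate at the rate $e^{-cPM}$ that a direct covering argument needs. We instead reveal the signs of the ROPs in stages, starting with the largest ROPs, for which few configurations are possible. A Huber potential adds up the contributions of the stages without losing a factor at each one.

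### C. Notations and Conventions

The set of $K$-sparse vectors of $\mathbb R^N$ is $\Sigma_K$, and $\Sigma_K^*$ is its subset of unit vectors. We take $1\le K\le N$ and write
$$\bar K:=K\ln(eN/K).$$
The canonical basis is $(e_n)$, and $\theta_S$ is a best $S$-sparse approximation of $\theta$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ the Frobenius norm and $\|\cdot\|_q$ the entrywise $\ell_q$-norm. We put $t_+=\max(t,0)$. The positive constants $C,c$ may change from line to line and depend only on the sub-Gaussian bound $\kappa$ introduced below.

## II. Acquisition and Sensing Model

We use the discrete, centered model of [1]. Let $l_1,\dots,l_N$ be the pixel directions, $p^\perp_{bi}$ the projected position of antenna $i$ in batch $b$, and $\lambda$ the wavelength. Put $V=Q(Q-1)B$. The normalized interferometric matrix $H_b(v)\in\mathbb C^{Q\times Q}$ of an image $v\in\mathbb R^N$ has zero diagonal and entries
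$$H_b(v)_{ii'}=\frac1{\sqrt V}\sum_{n=1}^N v_n\,e^{-\frac{2\pi\mathrm i}{\lambda}(p^\perp_{bi'}-p^\perp_{bi})^\top l_n},\qquad i\ne i'.$$
In particular, a point source spreads its energy evenly over the batches:
$$\|H_b(e_n)\|_{\rm F}^2=1/B\qquad\text{for all }b,n.\tag{1}$$

Given sketching vectors $\alpha_{pb},\beta_{pb}\in\mathbb C^Q$ and a modulation matrix $\Gamma=(\gamma_{mb})\in\{\pm1\}^{M\times B}$, the MROP operator $\Phi:\mathbb R^N\to\mathbb C^{M\times P}$ is
$$(\Phi v)_{mp}=\sum_{b=1}^B\gamma_{mb}\,\alpha_{pb}^*H_b(v)\beta_{pb}.\tag{2}$$
In the notation of [1], this is $\boldsymbol{MDG}_0\boldsymbol F$ divided by $\varpi\sqrt{V/N}$. IROP is the case $M=1$ with all $\gamma_{1b}=1$. An image $\theta$ is observed through $z=\Phi\theta+\xi$, where $\xi$ is noise.

## III. Image Recovery Guarantees

### A. Working Assumptions

**Assumption 1** (RIP of the visibilities). For all $v\in\Sigma_K$,
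$$\tfrac12\|v\|_2^2\le\sum_{b=1}^B\|H_b(v)\|_{\rm F}^2\le\tfrac32\|v\|_2^2.$$

This is [1, Assumption 5] with distortion $1/2$, which is how it enters the proof of [1, Prop. 2]. The lower bound on $V$ stated there serves only to invoke it. We assume nothing about the visibilities of an individual batch.

**Assumption 2** (Sub-Gaussian sketches). The components of all the vectors $\alpha_{pb},\beta_{pb}$ are independent copies of a complex random variable $\omega$ with $\mathbb E\omega=0$, $\mathbb E|\omega|^2=1$ and sub-Gaussian norm at most $\kappa$.

The sketches are *symmetric* if $\omega$ and $-\omega$ have the same law.

### B. Reconstruction Analysis

We say that $\Phi$ satisfies $\mathrm{RIP}_{\ell_2/\ell_1}(\Sigma_K,c_1,c_2)$ if
$$c_1\|v\|_2\le\frac1{PM}\|\Phi v\|_1\le c_2\|v\|_2\qquad\text{for all }v\in\Sigma_K.\tag{3}$$
For $q\in\{1,2\}$, consider the program
$$\tilde\theta\in\arg\min_{v\in\mathbb R^N}\|v\|_1\quad\text{s.t.}\quad\|z-\Phi v\|_q\le\varepsilon.\tag{4}$$
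The theory in [1] uses $q=1$, and its experiments use $q=2$. The following consequence of (3) is standard (compare [1, Prop. 1] and [5]).

**Proposition 1** (Instance optimality). *Suppose that (3) holds. Let $r=\lceil4c_2^2/c_1^2\rceil$ and $(r+1)S\le K$. For every $\theta\in\mathbb R^N$ and every noise with $\|\xi\|_q\le\varepsilon$, any solution of (4) satisfies*
$$\|\tilde\theta-\theta\|_2\le4\,\frac{\|\theta-\theta_S\|_1}{\sqrt S}+\frac{6\,\varepsilon}{c_1(PM)^{1/q}}.$$

*Proof.* Let $e=\tilde\theta-\theta$ and $s=\|\theta-\theta_S\|_1/\sqrt S$. Let $T_0$ index the $S$ largest entries of $\theta$. Split its complement into blocks $T_1,T_2,\dots$ of size $rS$, by decreasing magnitude of $e$. Put $a=\|e_{T_0\cup T_1}\|_2$ and $a'=\sum_{i\ge2}\|e_{T_i}\|_2$.

Minimality gives $\|e_{T_0^c}\|_1\le\sqrt S(a+2s)$, so
$$a'\le\|e_{T_0^c}\|_1/\sqrt{rS}\le(a+2s)/\sqrt r.$$
Feasibility and Hölder's inequality give $\|\Phi e\|_1/(PM)\le\nu:=2\varepsilon(PM)^{-1/q}$. By (3), $c_1a\le\nu+c_2a'$, hence $a\le2\nu/c_1+2s$. Finally $\|e\|_2\le a+a'\le\frac32a+s$. ∎

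Our main result is part (a) of the next theorem.

**Theorem 2** ($\mathrm{RIP}_{\ell_2/\ell_1}$ for MROP). *There are constants $C_0,c,c_1,c_2>0$, depending only on $\kappa$, such that the following holds under Assumptions 1 and 2.*

*(a) Let the sketches be symmetric, and let the entries of $\Gamma$ be independent uniform signs, independent of the sketches. If*
$$PM\ge C_0\,K\ln(eN/K)\qquad\text{and}\qquad PB\ge C_0\,K\ln^9(eN),\tag{5}$$
*then (3) holds with probability at least $1-N^{-10}$.*

*(b) Let $\Gamma$ be any fixed sign matrix. If $P\ge C_0K\ln(eN/K)$, then (3) holds with probability at least $1-2e^{-cP}$.*

The proof occupies Appendices A–D. Part (b) is a routine extension of the argument of [1], and it contains [1, Prop. 2] up to the values of the constants.

When $M\le B/\ln^9(eN)$, the first condition in (5) implies the second. In this range the guarantee depends only on the product $PM$, as the experiments of [1] suggest. The number of beam pairs drops from order $\bar K$ to order $\lceil\bar K/M\rceil$.

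In particular, if $B\ge C_0K\ln^9(eN)$, one may take $P=1$ and $M=\lceil C_0\bar K\rceil$. Beamforming then costs $\mathcal O(Q)$ operations per time sample, against $\mathcal O(Q\bar K)$ under the IROP guarantee, for the same order of storage.

## IV. Sharpness of the Conditions

The operator $\Phi$ factors through the $PB$ unmodulated ROPs, so its rank over $\mathbb R$ is at most $2P\min(M,B)$. By [14, Thm. 10.11], if $\ell_1$-minimization recovers every $2s$-sparse vector from a real matrix with $m$ rows, then $m\ge s\ln(N/(4s))/\ln9$. Recovery of all $2s$-sparse images by (4) with $\varepsilon=0$ therefore requires
$$P\min(M,B)\ge\frac{s\ln(N/(4s))}{2\ln9}.$$
Thus the first condition in (5) has the optimal order, and the second is optimal up to logarithms.

One might hope that $P\min(M,B)\gtrsim\bar K$ is also sufficient for (3). The following variant of the Dirac comb example [15] shows that it is not.

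**Proposition 3.** *Let $d\ge1$ be an integer, let $K=K_1^2$ with $K_1$ even, and let $N=d^2K$. There is an array with $Q=2$, $B=N/2$ and distinct nonzero frequencies such that $\sum_b\|H_b(v)\|_{\rm F}^2=\|v\|_2^2$ for all $v\in\mathbb R^N$, and with the following property. For sketches with uniform random phases, with probability at least $1-e^{-\sqrt K/2}$, some $v\in\Sigma_K^*$ satisfies*
$$\|\Phi v\|_\infty\le3d\,\exp\Big(-\frac{K\ln K}{4PB}\Big)\qquad\text{for every }M\text{ and }\Gamma.$$

For fixed $d$ we have $\bar K=\mathcal O(K)$, whereas (3) with a fixed $c_1$ forces $PB\gtrsim K\ln K$.

*Proof.* Let $N_1=dK_1$, and index the pixels by an $N_1\times N_1$ square of $\mathbb Z^2$. The $N$ half-integer frequencies $\nu\in\{-\frac{N_1-1}2,\dots,\frac{N_1-1}2\}^2$ form $B$ pairs $\pm\nu$. Assign one pair to each batch. The visibilities are $N^{-1/2}\sum_nv_ne^{-2\pi\mathrm i\,\nu\cdot n/N_1}$, and this transform is unitary.

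Modulo $K_1\mathbb Z^2$, the frequencies fall into $K$ classes of size $d^2$. The classes of $\nu$ and $-\nu$ differ, because $2\nu$ has odd coordinates and $K_1$ is even. The image
$$n\mapsto\cos(2\pi\nu\cdot n/N_1)\,\mathbf 1\{n\in d\mathbb Z^2\}$$
is $K$-sparse, and its visibilities are nonzero exactly on these two classes. After normalization, we obtain $K/2$ vectors of $\Sigma_K^*$ that are seen by disjoint groups of $d^2$ batches.

For such a vector $v$ and a batch $b$ of its group,
$$|\alpha_{pb}^*H_b(v)\beta_{pb}|=\sqrt2\,\|H_b(v)\|_{\rm F}\,|\cos\phi_{pb}|,$$
where the angles $\phi_{pb}$ are independent and uniform. For $0\le t\le2$ we have $\mathbb P(|\cos\phi_{pb}|\le t)\ge t/2$.

Take $t=2K^{-1/(2Pd^2)}$. All $Pd^2$ cosines of a given group have modulus at most $t$ with probability at least $K^{-1/2}$. This happens for some group with probability at least $1-e^{-\sqrt K/2}$. For that group, Cauchy–Schwarz gives $\|\Phi v\|_\infty\le\sqrt2\,td$. The claim follows since $2Pd^2=4PB/K$. ∎

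## V. Conclusion and Perspectives

Random modulations can replace random beams at no cost in the order of the sample complexity, until the number of modulations comes within a polylogarithmic factor of the number of batches. This answers the question of [1, App. C] for the sketching distributions used there.

We have not optimized the constants or the exponent $9$, so the theorem does not predict the numerical position of the phase transitions in [1]. The exact logarithmic factor needed in $PB$ remains open. So does the corresponding guarantee for the model of [3], in which beams are shared between projections.

## Appendix A. Preliminaries

We use four standard facts.

**(F1) Moments of a ROP.** Let $y=\alpha^*H\beta$, where $H\ne0$ is fixed and $\alpha,\beta$ are as in Assumption 2, of any dimension. Then $\mathbb E|y|^2=\|H\|_{\rm F}^2$. Apply the sub-Gaussian moment bound first in $\alpha$ and then, after Minkowski's inequality, to each entry of $H\beta$. This gives $(\mathbb E|y|^q)^{1/q}\le Cq\|H\|_{\rm F}$ for $q\ge2$. By the Markov and Paley–Zygmund inequalities,
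$$\mathbb P(|y|>t\|H\|_{\rm F})\le2e^{-ct},\qquad\mathbb P\big(|y|>\tfrac23\|H\|_{\rm F}\big)\ge c.$$

**(F2) Talagrand's inequality** [16]. Let $f$ be convex and $L$-Lipschitz for the Euclidean norm, and let $\zeta$ have independent uniform sign entries. For $u\ge1$,
$$\mathbb P\big(|f(\zeta)-\mathbb Ef(\zeta)|>CL\sqrt u\big)\le2e^{-u}.$$

**(F3) Chernoff's bound.** If $Y$ is a sum of independent indicators, then $\frac12\mathbb EY-u\le Y\le2\mathbb EY+u$ with probability at least $1-2e^{-u}$. This follows from $\mathbb Ee^{\pm Y}\le\exp((e^{\pm1}-1)\mathbb EY)$.

**(F4) Covering** [13]. Given $0<a\le a'$, there is a set $\mathcal G\subset\Sigma_K^*$ with $|\mathcal G|\le e^{D\bar K}$, where $D=1+\ln(12a'/a)$, that has the following property. Any seminorm with values in $[a,a']$ on $\mathcal G$ has values in $[a/2,2a']$ on $\Sigma_K^*$.

Indeed, take a net of radius $r_0=a/(4a')$ on each support. The supremum $U$ of the seminorm on $\Sigma_K^*$ satisfies $U\le a'+r_0U$, and its infimum is at least $a-r_0U$.

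**Setting for part (a).** Until Appendix D we work under the hypotheses of Theorem 2(a), with $C_0$ large. Put
$$\ell=\ln(eNPB),\qquad\eta=(eN)^{-10}\ge e^{-10\ell}.$$
Since $\ell\le2\ln(eN)+\ln(PB/K)$, the conditions (5) imply that
$$\frac{\bar K}{PM}\ \text{ and }\ \frac{K\ell^9}{PB}\ \text{ are as small as we wish when $C_0$ is large enough.}\tag{6}$$
The constants $C,c$ do not depend on $C_0$.

Define the array $x(v)\in\mathbb C^{P\times B}$ and the seminorms $h_b$ by
$$x_{pb}(v)=\sqrt B\,\alpha_{pb}^*H_b(v)\beta_{pb},\qquad h_b(v)=\sqrt B\,\|H_b(v)\|_{\rm F}.$$
By (1), $h_b(e_n)=1$. For any $P\times B$ array $w$, let $|w|_\infty=\max|w_{pb}|$ and
$$|w|_q^q=\frac1{PB}\sum_{p,b}|w_{pb}|^q,\qquad\sigma_p^2(w)=\frac1B\sum_b|w_{pb}|^2,\qquad\mathcal E(w)=\frac1P\sum_p\min\{\sigma_p^2(w),1\}.$$
The map $\sigma\mapsto\min(\sigma^2,1)$ is 2-Lipschitz, so
$$|\mathcal E(w)-\mathcal E(w')|\le2|w-w'|_2.\tag{7}$$

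Finally, let $\zeta_{pb}$ be new independent uniform signs, and put
$$\mathcal Z(w)_{mp}=\frac1{\sqrt B}\sum_b\gamma_{mb}\,\zeta_{pb}\,w_{pb}.$$
By symmetry, replacing $\alpha_{pb}$ by $\zeta_{pb}\alpha_{pb}$ does not change the law of $\Phi$. We may therefore assume that $\Phi v=\mathcal Z(x(v))$.

## Appendix B. The Beamforming Layer

Let $\mathcal M_s$ be the set of averages of $s$ vectors from $\{0,\pm\sqrt Ke_1,\dots,\pm\sqrt Ke_N\}$. This set is deterministic, and $|\mathcal M_s|\le\binom{2N+s}{s}$. Hence $|\mathcal M_s|\le(2N+1)^s$ for all $s$, and $|\mathcal M_s|\le(3eN/s)^s$ for $s\le N$.

**Lemma 4** (Maurey approximation). *With probability at least $1-\eta$ over the sketches,*
$$|x(e_n)|_\infty\le C\ell\quad\text{and}\quad|x(e_n)|_4\le C\qquad\text{for all }n.\tag{8}$$
*On this event, for every $v\in\Sigma_K^*$ and every integer $s\ge1$, there is $v'\in\mathcal M_s$ such that, with $t=\sqrt{K/s}$,*
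$$|x(v-v')|_4\le Ct,\qquad|x(v-v')|_\infty\le C\ell^{3/2}t,\qquad\max_bh_b(v-v')\le C\ell^{1/2}t.\tag{9}$$

*Proof.* The first bound in (8) follows from (F1) and a union bound. For fixed $n$, the variables $\min(|x_{pb}(e_n)|,C\ell)^4$ are independent and have bounded means. By Hoeffding's inequality, their average exceeds its mean by $1$ with probability at most $e^{-cPB/\ell^8}$. This is at most $e^{-12\ell}$ by (6). A union bound over $n$ proves (8).

Now fix the sketches. Since $\|v\|_1\le\sqrt K$, the vector $v$ is the mean of a random vector with values in $\{0,\pm\sqrt Ke_n\}$. Let $v'$ be the average of $s$ independent copies of this vector. Each bound in (9) holds with probability at least $9/10$:

- Expanding fourth moments and using (8) gives $\mathbb E|x(v-v')|_4^4\le Ct^4$. Markov's inequality gives the first bound.
- Each entry of $x(v')$ averages $s$ independent variables bounded by $C\ell\sqrt K$. Hoeffding's inequality and a union bound over the $PB\le e^\ell$ entries give the second bound.
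- The seminorm $h_b$ is Euclidean, so $\mathbb Eh_b(v-v')\le t$. Changing one copy changes $h_b(v-v')$ by at most $2\sqrt K/s$. The bounded differences inequality and a union bound over $b$ give the third bound.

Some $v'$ therefore satisfies all three. ∎

The next lemma bounds the energy of $x(v)$ and shows that it cannot concentrate on a small fraction of the indices $p$.

**Lemma 5.** *There are constants $0<a_0\le1\le A_0$, depending only on $\kappa$, such that with probability at least $1-2\eta$ over the sketches, (8) holds and*
$$|x(v)|_2\le A_0,\qquad\mathcal E(x(v))\ge a_0\qquad\text{for all }v\in\Sigma_K^*.\tag{10}$$

*Proof.* On the event (8), all the numbers $|x_{pb}(v)|$ and $h_b(v)$ with $v\in\Sigma_K^*$ are bounded by a deterministic power of two $\tau_{\max}\le C\ell\sqrt K$. Let $\tau$ range over the powers of two in $[1/16,\tau_{\max}]$. There are at most $C\ell$ of them, and
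$$\sum_\tau\tau^2\mathbf 1\{y>\tau\}\le\tfrac43y^2\quad(y\ge0),\qquad\sum_\tau\tau^2\mathbf 1\{y>4\tau\}\ge\frac{y^2-\frac1{16}}{64}\quad(0\le y\le\tau_{\max}).\tag{11}$$

Let $s_\tau=\lceil C_1K\ell^3/\tau^2\rceil$, with $C_1$ a large constant. For $v'\in\mathcal M_{s_\tau}$, define
$$Y_\tau(v')=\#\{(p,b):|x_{pb}(v')|>2\tau\},$$
$$Y'_\tau(v')=\#\{(p,b):|x_{pb}(v')|>2\tau,\ h_b(v')>3\tau\}.$$
With probability at least $1-\eta$, all these counts satisfy the bounds of (F3) with $u=u_\tau:=Cs_\tau\ell$. Note that $\sum_\tau\tau^2u_\tau\le CK\ell^5$.

Fix sketches for which these bounds and (8) hold, and fix $v\in\Sigma_K^*$. For each $\tau$, take $v'\in\mathcal M_{s_\tau}$ from Lemma 4. Let $\tilde x$ be an independent copy of the map $x$. The probabilities below refer to $\tilde x$ alone, with $v$ and $v'$ held fixed. If $C_1$ is large, (9) and (F1) give
$$|x(v-v')|_\infty\le\tau,\qquad h_b(v-v')\le\tau,\qquad\mathbb P\big(|\tilde x_{pb}(v-v')|>\tau\big)\le\frac1{PB}.$$

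*Upper bound.* These inequalities imply
$$\#\{(p,b):|x_{pb}(v)|>4\tau\}\le Y_\tau(v')\le2\sum_{p,b}\mathbb P\big(|\tilde x_{pb}(v)|>\tau\big)+2+u_\tau.$$
Multiply by $\tau^2/(PB)$, sum over $\tau$, and use (11). We obtain
$$|x(v)|_2^2\le C\Big(1+\mathbb E|\tilde x(v)|_2^2+\frac{K\ell^5}{PB}\Big).$$
The right side is bounded, because $\mathbb E|\tilde x(v)|_2^2\le3/2$ by Assumption 1.

*Lower bound.* By the second estimate in (F1),
$$\#\{(p,b):\min(|x_{pb}(v)|,h_b(v))>\tau\}\ge Y'_\tau(v')\ge cP\,\#\{b:h_b(v)>4\tau\}-u_\tau.$$
Summing in the same way gives
$$\frac1{PB}\sum_{p,b}\min(|x_{pb}(v)|,h_b(v))^2\ge c\Big(\frac1B\sum_bh_b(v)^2-\frac1{16}\Big)-\frac{CK\ell^5}{PB}.$$
By Assumption 1 and (6), the right side is at least a positive constant. For each $p$,
$$\frac1B\sum_b\min(|x_{pb}(v)|,h_b(v))^2\le\min\{\sigma_p^2(x(v)),\tfrac32\}.$$
The left side is therefore at most $\frac32\mathcal E(x(v))$. ∎

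## Appendix C. The Modulation Layer

For a real $P\times B$ array $w$ with rows $w_p$, put
$$\|w\|_\Gamma^2=\frac1{PB}\sum_p\|\Gamma\operatorname{diag}(w_p)\|^2.$$
Let $\phi_{mp}:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. Applying Cauchy–Schwarz in $m$ and then in $p$ shows that
$$\zeta\mapsto\frac1{PM}\sum_{m,p}\phi_{mp}\big(\mathcal Z(w)_{mp}\big)\quad\text{is convex and }\frac{\|w\|_\Gamma}{\sqrt{PM}}\text{-Lipschitz.}\tag{12}$$

**Lemma 6.** *With probability at least $1-\eta$ over $\Gamma$, every real array $w$ satisfies*
$$\|w\|_\Gamma\le C\Big(|w|_3+\sqrt{M\ell/B}\;|w|_\infty\Big).\tag{13}$$

*Proof.* Let $\mathcal K=\{g\in\mathbb R^B:\frac1B\sum_bg_b^6\le30\}$. For a unit vector $a\in\mathbb R^M$, each entry of $\Gamma^\top a$ has sixth moment at most $15$. Hence $\Gamma^\top a\in\mathcal K$ with probability at least $1/2$.

The Euclidean distance from $\Gamma^\top a$ to $\mathcal K$ is a convex 1-Lipschitz function of $\Gamma$. It vanishes with probability at least $1/2$, so by (F2) its mean is at most $C$. Apply (F2) with $u=CM\ell$ to each point of a $1/2$-net of the unit sphere of size at most $5^M$. The unit ball lies in twice the convex hull of this net. Thus, with probability at least $1-\eta$, every unit vector $a$ admits a decomposition
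$$\Gamma^\top a=g+g',\qquad g\in2\mathcal K,\qquad\|g'\|_2\le C\sqrt{M\ell}.$$
Hölder's inequality, with $\frac12=\frac13+\frac16$, now gives
$$\frac1{\sqrt B}\|\operatorname{diag}(w_p)\Gamma^\top a\|_2\le C\Big(\frac1B\sum_b|w_{pb}|^3\Big)^{1/3}+C\sqrt{M\ell/B}\;|w|_\infty.$$
Take the supremum over $a$, square, and average over $p$ using Jensen's inequality. ∎

For $\rho\ge0$, define the Huber function on $\mathbb R$ by
$$\psi_\rho(z)=\frac{\rho^2+z^2}{2\rho}\ \text{ if }|z|<\rho,\qquad\psi_\rho(z)=|z|\ \text{ otherwise.}$$
It is convex and 1-Lipschitz. Its derivative in $\rho$ lies in $[0,\frac12]$, so
$$|z|\le\psi_{\rho'}(z)\le\psi_\rho(z)\le\psi_{\rho'}(z)+\tfrac12(\rho-\rho')\qquad(0\le\rho'\le\rho).\tag{14}$$

**Lemma 7.** *Let $X$ be a real linear combination of independent uniform signs, with variance $\sigma^2$. Let $c_0=(3/128)^2$. For $z\in\mathbb R$, $\rho\in[0,1]$ and $\rho'=(\rho-c_0\sigma^2)_+$,*
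$$\mathbb E\psi_1(z+X)\le\psi_1(z)+\tfrac12\sigma^2,\qquad\mathbb E\psi_{\rho'}(z+X)\ge\psi_\rho(z).$$

*Proof.* The first inequality holds because $\psi_1'$ is 1-Lipschitz. If $|z|\ge\rho$, the second follows from $\mathbb E|z+X|\ge|z|$.

Suppose that $|z|<\rho$, and let
$$G(y)=\psi_\rho(z+y)-\psi_\rho(z)-\psi_\rho'(z)y\ge0.$$
If $yz\le0$, then $\psi_\rho''=1/\rho$ on an interval of length $\rho$ that starts at $z$ in the direction of $y$. Hence
$$G(y)\ge\frac1\rho\int_0^{\min(|y|,\rho)}(|y|-r)\,dr\ge\tfrac12\min(y^2,|y|).$$
Since $\mathbb EX^4\le3\sigma^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(|X|\ge\sigma/2,\ Xz\le0)\ge3/32$. Therefore
$$\mathbb E\psi_\rho(z+X)-\psi_\rho(z)=\mathbb EG(X)\ge\tfrac3{256}\min(\sigma^2,\sigma).$$
By (14), replacing $\rho$ by $\rho'$ in the expectation decreases it by at most
$$\tfrac12\min(c_0\sigma^2,1)\le\tfrac12\sqrt{c_0}\min(\sigma^2,\sigma)=\tfrac3{256}\min(\sigma^2,\sigma).\qquad∎$$

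The next lemma is the core of the proof.

**Lemma 8.** *Fix sketches satisfying (8) and (10), and a matrix $\Gamma$ satisfying (13). Let $D\ge1$ and $0<\delta<1$, and let $\mathcal G\subset\Sigma_K^*$ satisfy $|\mathcal G|\le e^{D\bar K}$. Suppose that $C_0$ is large enough in terms of $\kappa$, $D$ and $\delta$. Then, with probability at least $1-\eta$ over $\zeta$,*
$$\frac{c_0}2\,\mathcal E(x)-4\delta\le\frac1{PM}\|\mathcal Z(x)\|_1\le|x|_2^2+5$$
*for all $v\in\mathcal G$ and $x\in\{\operatorname{Re}x(v),\operatorname{Im}x(v)\}$.*

*Proof.* We treat $x=\operatorname{Re}x(v)$ with failure probability $\eta/2$. The imaginary part is handled in the same way. Constants $C_D$ may depend on $\kappa$ and $D$.

*Step 1: a chain of approximations.* Let $J=\lfloor\log_4K\rfloor+1$ and $t_j=2^{-j}\sqrt K$ for $0\le j\le J$. Then $t_J\ge1/2$ and $J+1\le C\ell$.

For $j<J$, assign to each $v\in\mathcal G$ an approximation in $\mathcal M_{4^j}$ given by Lemma 4. Among the elements of $\mathcal G$ that share an approximation, choose one representative, denoted $\pi_j(v)$. Let $\pi_J(v)=v$. Put
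$$x^j=\operatorname{Re}x(\pi_j(v)),\qquad x^{-1}=0,\qquad d^j=x^j-x^{j-1}.$$
Since $\pi_j(v)\in\Sigma_K^*$, the bounds (9) and (10) give
$$|x^j|_2\le C,\qquad|d^j|_2\le C,\qquad|d^j|_4\le Ct_j,\qquad|d^j|_\infty\le C\ell^{3/2}t_j.\tag{15}$$
For $j=0$, the last two bounds follow instead from (8) and $\|\pi_0(v)\|_1\le t_0$.

Call $(\pi_0(v),\dots,\pi_j(v))$ a *$j$-chain*. For $j<J$, the logarithm of the number of $j$-chains is at most
$$\sum_{i\le j}4^i\ln(3eN/4^i)\le C4^j\ln(3eN/4^j).$$
For $j=J$ it is at most $D\bar K$, and $K<4^J\le4K$. So for every $j\le J$ there are at most $e^{u_j}(eN)^{-15}$ $j$-chains, where
$$u_j=C_D\big[4^j\ln(12eN/4^j)+\ln(eN)\big].$$
We will use two bounds on $u_j$:
$$u_j\le C_D\,K\ell\,t_j^{-2},\qquad u_j\le C_D\,\bar K\,t_j^{-7/4}.\tag{16}$$
The first follows from $4^j=Kt_j^{-2}\ge1$. The second follows from
$$\ln(12eNt_j^2/K)\le Ct_j^{1/4}\ln(eN/K),\qquad\ln(eN)\le8K^{1/8}\ln(eN/K)=8\bar Kt_0^{-7/4}.$$

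*Step 2: splitting by magnitude.* Let $A\ge1$ be a parameter, and put
$$\tau_j=A\min\{t_j^{5/2},\ \ell^{5/2}t_j\}.$$
Then $2\tau_j\le\tau_{j-1}\le6\tau_j$. Define nested sets of indices by $R_{-1}=\emptyset$ and
$$R_j=R_{j-1}\cup\{(p,b):|x^j_{pb}|>\tau_j\}\qquad(0\le j<J),$$
and let $R_J$ be the set of all indices. Put
$$w^j=x^j\,\mathbf 1_{R_j\setminus R_{j-1}},\qquad r^j=d^j\,\mathbf 1_{R_{j-1}}.$$
These objects depend only on the $j$-chain. The arrays $w^j$ have disjoint supports, and
$$x=x^J=\sum_{j=0}^Jw^j+\sum_{j=0}^Jr^j.\tag{17}$$
Indeed, on $R_j\setminus R_{j-1}$ the right side equals $x^j+\sum_{i>j}d^i$.

By Chebyshev's inequality and (15),
$$\frac{|R_{j-1}|}{PB}\le C\sum_{i<j}\tau_i^{-2}\le C\tau_j^{-2}.$$
Hölder's inequality and (15) then give
$$|r^j|_2\le C\min\big\{t_j\tau_j^{-1/2},\ \ell^{3/2}t_j\tau_j^{-1}\big\}\le C\Big(A^{-1/2}t_j^{-1/4}+\frac1{A\ell}\Big).$$
Here we use the first term of the minimum when $\tau_j=At_j^{5/2}$, and the second term otherwise. The sum over $j$ is at most $CA^{-1/2}$. We fix $A$, depending only on $\kappa$ and $\delta$, so that
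$$\sum_j|r^j|_2\le\delta.\tag{18}$$

*Step 3: the deviations are summable.* Let $y^j$ be the restriction of $x^{j-1}$ to the complement of $R_{j-1}$. Then $|y^j|_\infty\le6\tau_j$ and $|y^j|_2\le C$. Entrywise,
$$|w^j|\le|d^j|+|y^j|,\qquad|r^j|\le|d^j|.$$
Moreover,
$$|d^j|_3^3\le|d^j|_2\,|d^j|_4^2\le Ct_j^2,\qquad|y^j|_3^3\le|y^j|_\infty|y^j|_2^2\le CAt_j^{5/2}.$$
So both $w^j$ and $r^j$ have $|\cdot|_3$-norm at most $CAt_j^{5/6}$ and $|\cdot|_\infty$-norm at most $CA\ell^{5/2}t_j$. By (13),
$$\|w^j\|_\Gamma,\ \|r^j\|_\Gamma\le L_j:=CA\Big(t_j^{5/6}+\sqrt{M/B}\;\ell^3t_j\Big).$$

Let $\Delta_j=CL_j\sqrt{u_j/(PM)}$, with the constant of (F2). Use the second bound of (16) on the first term of $L_j$, and the first bound on the second term. This gives
$$\Delta_j\le C_DA\Big(t_j^{-1/24}\sqrt{\frac{\bar K}{PM}}+\sqrt{\frac{K\ell^7}{PB}}\Big).$$
The first terms form a geometric series, and $J+1\le C\ell$. By (6), for $C_0$ large enough,
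$$\sum_j\Delta_j\le C_DA\Big(\sqrt{\frac{\bar K}{PM}}+\sqrt{\frac{K\ell^9}{PB}}\Big)\le\delta.\tag{19}$$

*Step 4: revealing the signs.* Define
$$W^j=\mathcal Z(w^0+\dots+w^j),\qquad\rho_p^j=\Big(1-c_0\sum_{i\le j}\sigma_p^2(w^i)\Big)_+,$$
and the two potentials
$$F_j^+=\frac1{PM}\sum_{m,p}\psi_1(W^j_{mp}),\qquad F_j^-=\frac1{PM}\sum_{m,p}\psi_{\rho_p^j}(W^j_{mp}).$$
With $W^{-1}=0$ and $\rho_p^{-1}=1$, we have $F_{-1}^\pm=1/2$ and $\rho_p^j=(\rho_p^{j-1}-c_0\sigma_p^2(w^j))_+$.

Fix a $j$-chain. The sets $R_i$, the arrays $w^i,r^i$ and the numbers $\rho_p^i$ with $i\le j$ are then deterministic. The matrix $W^{j-1}$ depends only on the signs indexed by $R_{j-1}$, while $\mathcal Z(w^j)$ depends only on the other signs. Since $\gamma_{mb}^2=1$, the entry $\mathcal Z(w^j)_{mp}$ is a combination of independent signs with variance $\sigma_p^2(w^j)$.

Condition on the signs indexed by $R_{j-1}$. Lemma 7, applied to each entry, bounds the conditional means of $F_j^\pm$. No independence between entries is needed for this. By (12) and (F2), outside an event of probability $4e^{-u_j}$,
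$$F_j^+\le F_{j-1}^++\tfrac12|w^j|_2^2+\Delta_j,\qquad F_j^-\ge F_{j-1}^--\Delta_j.\tag{20}$$
Also, $\mathbb E\|\mathcal Z(r^j)\|_1\le PM|r^j|_2$. So outside an event of probability $2e^{-u_j}$,
$$\frac1{PM}\|\mathcal Z(r^j)\|_1\le|r^j|_2+\Delta_j.\tag{21}$$
By a union bound, (20) and (21) hold for all $j$ and all $j$-chains, except with probability at most $6(J+1)(eN)^{-15}\le\eta/2$.

*Step 5: summation.* Let $w=\sum_jw^j$. The supports are disjoint, so $\sigma_p^2(w)=\sum_j\sigma_p^2(w^j)$. Summing (20) over $j$ and using (14) and (19) gives
$$\frac1{PM}\|\mathcal Z(w)\|_1\le F_J^+\le\tfrac12+\tfrac12|w|_2^2+\delta$$
and
$$\frac1{PM}\|\mathcal Z(w)\|_1\ge F_J^--\frac1{2P}\sum_p\rho_p^J\ge\frac1{2P}\sum_p(1-\rho_p^J)-\delta\ge\frac{c_0}2\,\mathcal E(w)-\delta.$$
By (17), (18), (19) and (21),
$$|x-w|_2\le\delta,\qquad\frac1{PM}\|\mathcal Z(x-w)\|_1\le2\delta.$$
The two claimed bounds follow from the triangle inequality and (7). ∎

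## Appendix D. Proof of Theorem 2

*Part (a).* With the constants of Lemma 5, put
$$a=c_0a_0/8,\qquad a'=A_0^2+10,\qquad\delta=c_0a_0/32.$$
Take $\mathcal G$ and $D$ from (F4). The numbers $a,a',\delta,D$ depend only on $\kappa$. Now choose $C_0$ large enough for Lemmas 4, 5 and 8. The conclusions of Lemmas 5, 6 and 8 then hold together with probability at least $1-4\eta\ge1-N^{-10}$.

Let $v\in\mathcal G$. The map $\mathcal Z$ has real coefficients, so the real and imaginary parts of $\Phi v$ are $\mathcal Z(\operatorname{Re}x(v))$ and $\mathcal Z(\operatorname{Im}x(v))$. Since
$$a_0\le\mathcal E(x(v))\le\mathcal E(\operatorname{Re}x(v))+\mathcal E(\operatorname{Im}x(v)),$$
one of the two terms on the right is at least $a_0/2$. Lemma 8 gives
$$a=\frac{c_0a_0}4-4\delta\le\frac1{PM}\|\Phi v\|_1\le|x(v)|_2^2+10\le a'.$$
By (F4), property (3) holds with $c_1=a/2$ and $c_2=2a'$.

*Part (b).* Fix $\Gamma$ and $v\in\Sigma_K^*$. The entry $(\Phi v)_{mp}$ in (2) is a ROP of the block diagonal matrix with blocks $\gamma_{mb}H_b(v)$. The squared Frobenius norm of this matrix lies in $[\frac12,\frac32]$.

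By (F1) and the triangle inequality, the variables $f_p=\frac1M\sum_m|(\Phi v)_{mp}|$ have means in $[c,C]$ and sub-exponential norms at most $C$. They are independent over $p$. By Bernstein's inequality, their average $\frac1{PM}\|\Phi v\|_1$ lies between two positive constants with probability at least $1-2e^{-cP}$. A union bound over the set given by (F4) proves the claim when $P\ge C_0\bar K$.

Taking the weaker constants from the two parts completes the proof. ∎
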